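# The cost of repeating a ceteris paribus action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard and Triplett reduce ceteris paribus counterfactuals with finite clauses to Lewis' logic VC, and leave iterated ceteris paribus actions for further study. We determine how far such a reduction can be carried. Fix a finite clause and one of their three interpretations, and add to VC the operator "however often this action is repeated". If repetition is eventually periodic, uniformly in the model, the logic reduces to VC and is PSPACE-complete. For every other clause it is TOWER-hard, and its global consequence relation is not recursively enumerable. Over universal frames, the corresponding alternative is between a decidable logic and one with no recursive axiomatisation. Over all frames, the bound TOWER is attained under the strict interpretation, while under each interpretation some one-formula clause rules out a recursive axiomatisation.

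## 1 Introduction

This paper asks what it costs to keep things equal more than once. Girard and Triplett [7, 8] read a ceteris paribus clause as an action on a Lewis model. Worlds which disagree with ours on the clause are discarded or, on two relaxed interpretations, moved further away. They obtain completeness for their static language by reduction to VC, and list iterated actions as an open direction.

If the clause mentions only plain facts, such as whether a miracle occurs, one action is enough. Suppose instead that we wish to hold fixed whether the button *would* work if pressed. That depends on the similarity order, which the action changes. Worlds which agreed beforehand may disagree afterwards, so there is reason to act again. We show that any fixed number of repetitions reduces to VC. Unbounded repetition either amounts to a fixed number of repetitions or makes the logic non-elementary. No clause lies in between.

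Delkos and Girlando [4] treat nested ceteris paribus modalities whose clauses consist of literals, and again recover Lewis' logics. The closest lower bounds are due to Miller and Moss [14], who use tilings to prove $\Sigma^1_1$-completeness for three fragments of the logic of iterated relativisation. Baltag and Smets [1] find cycles in repeated belief upgrades. Klein and Rendsvig [10] show that periodicity of orbits under action models is undecidable, and Yamada [17] studies when announcements stabilise.

The hardness results just mentioned choose their actions to suit the encoding. In our main theorem the action is given, and we know only that it is not periodic. The main work is to extract from this a clock which the action cannot disturb. We then adapt familiar lower-bound arguments for products of temporal and modal logic [6, 9]. Fuses, and the use of time to represent a machine's tape, also appear in the work of Kuusisto and Reiter [11].

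## 2 Counterfactuals and ceteris paribus actions

A *conditional model* $M$ consists of a non-empty set $W$, a valuation, and for each world $w$ a total preorder $\preceq_w$ on a set $W_w\subseteq W$ of *entertainable* worlds. The world $w$ is the strictly least element of $W_w$. As in [7], each $\prec_w$ is well-founded. Let $\mathfrak C$ be the class of all underlying frames, and $\mathfrak U$ the class of *universal* frames, in which every $W_w$ is $W$.

We write $\varphi\rightsquigarrow\psi$ for the counterfactual. It is true at $w$ when all minimal $\varphi$-worlds of $W_w$ satisfy $\psi$. Put $\Box\varphi:=\neg\varphi\rightsquigarrow\bot$ and $\Diamond\varphi:=\neg\Box\neg\varphi$. Formulas built with Boolean connectives and $\rightsquigarrow$ are *static*. A *clause* is a finite set $\Gamma$ of static formulas.

**Definition 1 (Actions [7]).** Let $A(w,u)$ be the set of members of $\Gamma$ having the same truth value at $w$ and $u$.

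- The *strict* action CP restricts each $\preceq_w$ to the worlds $u$ with $A(w,u)=\Gamma$.
- The *relaxed* actions give $u$ a score. This is the number $|A(w,u)|$ for naïve counting (NC), and the set $A(w,u)$, ordered by inclusion, for maximal supersets (MS). Afterwards $u$ is at least as close as $v$ iff it has a strictly higher score, or it has the same score and $u\preceq_w v$.

An MS action may destroy totality, but all the other conditions are preserved. We apply the same definitions to the resulting models.

## 3 Repeating an action

Fix a clause $\Gamma$ and an interpretation $X\in\{\mathrm{CP},\mathrm{NC},\mathrm{MS}\}$. Let $M_t$ be the result of acting $t$ times on $M$. We call truth in $M_t$ truth *at time* $t$.

**Definition 2 (Language and semantics).** Extend the static language by one operator $[*]$, where
$$M,w\models[*]\varphi\quad\text{iff}\quad M_t,w\models\varphi\text{ for all }t\ge0 .$$
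For $\mathfrak K\in\{\mathfrak C,\mathfrak U\}$, let $\Lambda(\Gamma,X,\mathfrak K)$ be the set of formulas valid over $\mathfrak K$. A formula is a *global consequence* of $\psi$ over $\mathfrak K$ if it is true throughout every model over $\mathfrak K$ throughout which $\psi$ is true.

The *history* of a world lists the members of $\Gamma$ true there at each time. Two worlds *agree* at time $t$ if their histories coincide at $t$.

**Fact 1.** Let $u,v\in W_w$ at time $0$, and let $u$ agree with $w$ at all times before $t$. Then $u$ is entertainable from $w$ at time $t$. If $v$ also agrees with $w$ at all times before $t$, then $u$ and $v$ are ordered at time $t$ as they were initially. Otherwise, at time $t$ either $v$ has been discarded or $u\prec_w v$.

This holds because $u$ receives the top score at every step.

**Definition 3.** $\Gamma$ is *periodic* (for $X$, over $\mathfrak K$) if there are $m<n$ such that $M_m=M_n$ for every model $M$ over $\mathfrak K$. Otherwise it is *aperiodic*.

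A periodic clause admits only finitely many histories.

## 4 A fuse

Call a counterfactual *flat* if its antecedent and consequent are Boolean. Two flat counterfactuals can already pass a change along a chain of any length.

Let $\gamma_i=a_i\rightsquigarrow b$, reading subscripts of $a$ and $\gamma$ modulo 2. Take worlds $x_i,z_i$ for $i\ge0$. At $x_i$ just $a_i$ and $b$ are true, and at $z_i$ just $a_{i+1}$ is true. Each $z_i$ entertains only itself. The order at $x_i$ is
$$x_i\prec x_{i-1}\prec z_i ,$$
with $x_{-1}$ omitted. So $\gamma_i$ is always true at $x_i$ and $z_i$, and $\gamma_{i+1}$ is always false at $z_i$.

*Maximal supersets.* With $\Gamma=\{\gamma_0,\gamma_1\}$, the formula $\gamma_{i+1}$ first fails at $x_i$ at time $i$. This is clear for $i=0$. For $i>0$, the world $x_{i-1}$ first loses $\gamma_i$ at time $i-1$, and up to then the order at $x_i$ is unchanged. At that time $x_{i-1}$ and $z_i$ receive the incomparable scores $\{\gamma_{i+1}\}$ and $\{\gamma_i\}$. Hence $z_i$ is a minimal $a_{i+1}$-world at time $i$.

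*Naïve counting.* Add $\top\rightsquigarrow e$ to the clause, with $e$ true at $x_i$ and $z_i$ for even $i$. From $x_i$, the worlds $x_{i-1}$ and $z_i$ both score 2 before time $i-1$. They then score 1 and 2, with the same effect.

*The strict action.* Use $\{\gamma_0,\gamma_1\}$, delete the $z_i$, and make $b$ false everywhere. By the same induction, $\gamma_{i+1}$ first becomes true at $x_i$ at time $i$, once $x_{i-1}$ has been discarded.

In each case there are infinitely many histories, so the clause is aperiodic over $\mathfrak C$.

## 5 Theorems

TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height, and hardness is under elementary reductions [15]. A TOWER-hard problem has no algorithm of elementary running time.

**Theorem 1.** Fix any clause $\Gamma$, any interpretation $X$, and $\mathfrak K\in\{\mathfrak C,\mathfrak U\}$.

1. If $\Gamma$ is periodic for $X$ over $\mathfrak K$, then every formula can be effectively translated into a static formula equivalent over $\mathfrak K$. The logic $\Lambda(\Gamma,X,\mathfrak K)$ is decidable, and is PSPACE-complete if $\mathfrak K=\mathfrak C$.
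2. Otherwise $\Lambda(\Gamma,X,\mathfrak K)$ is TOWER-hard, and global consequence over $\mathfrak K$ is not recursively enumerable. If $\mathfrak K=\mathfrak U$, the logic itself is not recursively enumerable.

Over universal frames, then, a complete recursive axiomatisation exists exactly for the periodic clauses. The remaining theorems concern $\mathfrak C$. They show how soon the second case begins, and that it contains both decidable and non-axiomatisable logics.

**Theorem 2.** The least size of a clause of flat counterfactuals which is aperiodic over $\mathfrak C$ is two for CP and MS, and three for NC.

**Theorem 3.** For each interpretation $X$ there is a one-formula clause $\Gamma$ such that $\Lambda(\Gamma,X,\mathfrak C)$ is not recursively enumerable. Moreover, it is undecidable whether a one-formula clause is periodic for $X$ over $\mathfrak C$.

**Theorem 4.** The logic $\Lambda(\{\Diamond a\wedge\Diamond\neg a\},\mathrm{CP},\mathfrak C)$ is TOWER-complete.

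The proofs are in the appendix.

## 6 Concluding remarks

The reduction to VC survives any fixed number of ceteris paribus actions. For unbounded repetition, a reduction computable in elementary time exists only for periodic clauses, and over $\mathfrak C$ no algorithm recognises those. We leave two questions.

*Decidable relaxed cases.* Theorem 4 shows that the lower bound over $\mathfrak C$ is optimal for the strict action. We have not proved a matching upper bound for any aperiodic clause under NC or MS.

*Flat clauses.* The clauses in Theorem 3 contain nested counterfactuals. We do not know whether a clause of flat counterfactuals can give an undecidable logic over $\mathfrak C$.

## A Appendix

### A.1 Periodic clauses

We begin with the case distinction behind the translations in [7], in a form which does not need totality.

**Lemma 1.** For each static $\varphi$ and each $t$ one can compute a static $\varphi^{(t)}$ such that $M,w\models\varphi^{(t)}$ iff $M_t,w\models\varphi$. This holds whether or not the orders of $M$ are total.

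*Proof.* Let $\delta$ range over the conjunctions which decide every member of $\Gamma$. After a strict action, $p\rightsquigarrow q$ is true exactly where
$$\bigwedge_\delta\big(\delta\to((p\wedge\delta)\rightsquigarrow q)\big)$$
was true before.

For a relaxed action, let $\beta_{\delta,s}$ be the Boolean combination of $\Gamma$ which says that a world has score $s$ from a $\delta$-world. A $p$-world is minimal afterwards iff no entertainable $p$-world has a higher score and it was minimal among the $p$-worlds of its own score. So the required formula is
$$\bigwedge_{\delta,s}\Big(\big(\delta\wedge\bigwedge_{s'>s}\neg\Diamond(p\wedge\beta_{\delta,s'})\big)\to\big((p\wedge\beta_{\delta,s})\rightsquigarrow q\big)\Big).$$
Replacing the counterfactuals of $\varphi$ from the inside out gives $\varphi^{(1)}$. Now iterate. ∎

*Proof of Theorem 1(1).* Let $m<n$ witness periodicity. For $t<n$ we define a static $\varphi_t$ expressing that $\varphi$ holds at time $t$. The definition fixes variables and commutes with Boolean connectives. For $(\varphi\rightsquigarrow\psi)_t$, substitute $\varphi_t,\psi_t$ for $p,q$ in $(p\rightsquigarrow q)^{(t)}$, where $p,q$ do not occur in $\Gamma$. Finally, put
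$$([*]\varphi)_t=\bigwedge_{\min(t,m)\le j<n}\varphi_j .$$
Then $\varphi$ is equivalent to $\varphi_0$ over $\mathfrak K$. The static logics of $\mathfrak C$ and $\mathfrak U$ are VC and VCU, which are decidable and have the finite model property [13].

Since $\Gamma$ is fixed, $\varphi_0$ has linearly many distinct subformulas. Name each by a new variable, and assert the defining equivalences under $\Box^j$ for every $j$ up to the depth of $\varphi_0$. This reduces satisfiability in polynomial time to satisfiability in VC, which is PSPACE-complete [5, 12]. Hardness is inherited from the static fragment. ∎

**Lemma 2.** If there is an $h$ such that no model over $\mathfrak K$ contains more than $h$ histories, then $\Gamma$ is periodic over $\mathfrak K$.

*Proof.* Let $\nu_j$ record the truth sets of the members of $\Gamma$ in $M_j$. In a given model, $\nu_j$ takes at most $r=2^{h|\Gamma|}$ values.

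For CP, the model $M_t$ depends only on $M$ and the set $\{\nu_0,\dots,\nu_{t-1}\}$. For a relaxed action, the comparison of $u$ and $v$ from $w$ is settled by the latest $\nu_j$ under which their scores differ, or by $M$ if there is none. In either case $M_t$ is determined by $M$ and the list of values used so far, in order of last use.

There are at most $N=(r+1)^r$ such lists. So two of $M_0,\dots,M_N$ coincide, and $M_N=M_{N+N!}$. ∎

### A.2 Clocks

A *link* is a pair $(u,v)$ with $v\in W_u$ at time $0$. It *breaks* at the first time, if any, at which $u$ and $v$ disagree.

**Definition 4.** A *$k$-clock* is a model over $\mathfrak K$ with a world $y$ and links $(u_i,v_i)$, for $i<k$, which break at times $d_0<\dots<d_{k-1}$. We require $u_i=y$ for all $i$, except that $u_i\in W_y$ suffices when $\mathfrak K=\mathfrak C$ and $X$ is relaxed.

The difficult case is the strict action over $\mathfrak C$. A world which watches many fuses may react to the first one and lose its links to all the rest. We need a world which does not react.

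Let $D$ be the greatest nesting depth of $\rightsquigarrow$ in $\Gamma$. Write $u\equiv_j v$ if $u$ and $v$ satisfy the same static formulas of depth at most $j$ in the variables of $\Gamma$. This relation has finitely many classes, and $\equiv_D$ implies agreement.

Let $Z$ be a set of worlds outside $W_u$. To *graft* $Z$ onto $u$ is to add a new world $z$ with the valuation of $u$. Its order has $z$ first, then $W_u$ in the order $\preceq_u$, and then $Z$, tied. No old world entertains $z$, so the old worlds behave as before.

**Lemma 3.** Suppose that $z$ agrees with $u$ at all times before $t$. Suppose also that, at time $t$, every $v\in Z$ still entertainable from $z$ has $v\equiv_j u$. Then $z\equiv_{j+1}u$ at time $t$.

*Proof.* By the first hypothesis, deleting $z$ and $Z$ from the order at $z$ at time $t$ leaves the order at $u$. We argue by induction on formulas. Consider $\alpha\rightsquigarrow\beta$, with $\alpha,\beta$ of depth at most $j$.

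If $\alpha$ holds at $u$, it holds at $z$, and at both worlds the counterfactual has the value of $\beta$. If $\alpha$ fails at $u$, it fails at $z$ and at the remaining members of $Z$. Then $z$ and $u$ have the same minimal $\alpha$-worlds. ∎

**Lemma 4.** If $\Gamma$ is aperiodic over $\mathfrak K$, there is a $k$-clock for every $k$.

*Proof.* **Case 1: $\mathfrak K=\mathfrak U$.** By Lemma 2, some model contains a set $S_0$ of $2^{k|\Gamma|}$ worlds with distinct histories. Given $S_i$, let $d_i$ be the first time at which two of its members disagree. Let $S_{i+1}$ be a largest subset whose members agree at $d_i$, and choose $v_i\in S_i\setminus S_{i+1}$. Since $|S_{i+1}|\ge|S_i|/2^{|\Gamma|}$, we can do this $k$ times. Take $y\in S_k$.

Now let $\mathfrak K=\mathfrak C$. A *comb of level $j$ and width $m$* consists of a world $u$, worlds $v_1,\dots,v_m\notin W_u$, and numbers $-1=e_0<e_1<\dots<e_m$, such that

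- (i) $v_i$ first disagrees with $u$ at time $e_i$;
- (ii) $v_i\equiv_D u$ at all times $\le e_{i-1}$;
- (iii) $v_i\equiv_j u$ at all times $\le e_i$.

Combs of level $0$ exist in every width. Indeed, by Lemma 2 there is an infinite set $S_0$ of worlds with distinct histories and the same values for the variables of $\Gamma$. Take them in different components of a disjoint union. Given $S_{i-1}$, let $e_i$ be the first time at which two of its members disagree. Choose an infinite $S_i\subseteq S_{i-1}$ whose members are $\equiv_D$-equivalent at all times $\le e_i$. Choose $v_i\in S_{i-1}$ disagreeing with them at $e_i$. Finally take $u\in S_m$.

Lemma 3 and induction on time give the following, for a comb of any level.

> (†) If $z$ is obtained by grafting some of $v_i,\dots,v_m$ onto $u$, then $z\equiv_D u$ at all times $\le e_{i-1}$.

**Case 2: $X$ is relaxed.** Take a comb of width $k$, and obtain $z_i$ by grafting $\{v_i\}$ onto $u$. By (†), $z_i$ agrees with both $u$ and $v_i$ up to $e_{i-1}$. It cannot agree with both at $e_i$. So a link from $z_i$ breaks in the interval $(e_{i-1},e_i]$. Add a new world $y$ entertaining all the $z_i$.

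**Case 3: $X=\mathrm{CP}$.** Suppose there is no $k$-clock. We turn a comb of level $j$ and width $km$ into one of level $j+1$ and width $m$.

Divide the $v_i$ into $m$ consecutive blocks of size $k$, and graft block $b$ onto $u$ to obtain $z_b$. By (†), $z_b\equiv_D u$ up to time $e_{(b-1)k}$. If $z_b$ agreed with $u$ up to time $e_{bk}$, its links to the block would form a $k$-clock. So it first disagrees with $u$ at some time $f_b\in(e_{(b-1)k},e_{bk}]$.

Let $t\le f_b$. Any $v_i$ in the block with $e_i<t$ has been discarded by $z_b$, because $z_b$ agreed with $u$ at time $e_i$. The others satisfy $v_i\equiv_j u$ at time $t$, by (iii). Lemma 3 gives $z_b\equiv_{j+1}u$ at time $t$. Thus the $z_b$, with the times $f_b$, form the required comb.

Starting from width $k^D$, we reach a comb of level $D$ and width $1$. For this comb, (i) contradicts (iii). ∎

### A.3 Timed models

A *timed model* is a Kripke frame $(S,R)$ with a set $\mathrm{val}(x,t)$ of variables for each node $x$ and each $t\in\mathbb N$. *Timed formulas* use a box $\blacksquare$ for $R$, which keeps the time fixed, and an operator $G$, "now and at all later times", which keeps the node fixed. Their duals are $\blacklozenge$ and $F$. Truth at a node means truth at time $0$. A timed model is *tame* if $R$ is serial and there is a $k$ with $\mathrm{val}(x,t)=\mathrm{val}(x,k)$ for all $x$ and all $t\ge k$.

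Assume that timed formulas share no variables with $\Gamma$. Take further new variables $c_0,c_1,\mathit{rel},\mathit{tim},m,m'$, and put
$$\begin{aligned}
c&:=c_0\vee c_1,\\
\boxdot\varphi&:=(c_0\to(c_1\rightsquigarrow\varphi))\wedge(c_1\to(c_0\rightsquigarrow\varphi)),\\
\mathit{run}&:=\mathit{tim}\rightsquigarrow((m\vee m')\rightsquigarrow m),\\
g&:=[*]\bigwedge_{\gamma\in\Gamma}\big((\gamma\to\Box(c\to\gamma))\wedge(\neg\gamma\to\Box(c\to\neg\gamma))\big).
\end{aligned}$$
Obtain $\varphi^\#$ from a timed formula $\varphi$ by replacing $\blacksquare$ with $\boxdot$, $G$ with $[*]$, and each variable $p$ with $(\mathit{rel}\wedge\mathit{run})\rightsquigarrow p$.

**Lemma 5.** Let $\Gamma$ be aperiodic over $\mathfrak K$, and let $\varphi,\psi$ be timed formulas.

1. If some tame timed model has $\psi$ true everywhere and $\varphi$ somewhere, then some model over $\mathfrak K$ has $c\to(g\wedge\psi^\#)$ true everywhere and $c\wedge\varphi^\#$ somewhere.
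2. If there is such a conditional model, then there is such a timed model, though perhaps not a tame one.
3. If $\varphi$ has $\blacksquare$-depth $n$ and $\varphi^\#\wedge\bigwedge_{i<n}\boxdot^i g$ is satisfiable, then $\varphi$ is true somewhere in a timed model.

*Proof.* (1) Let $k$ witness tameness. Replace $S$ by $S\times\{0,1\}$, with $R$ switching the second coordinate, so that nodes have alternating colours. Take a $k$-clock $B$, and add the link $(u_k,v_k)=(y,y)$ with $d_k=\infty$.

The worlds of our model $M$ are the pairs $(b,j)$, where $b$ is a world of $B$ and $j$ indexes a copy of $B$. The variables of $\Gamma$ are copied from $B$. We use a separate copy for each of the following worlds.

- For each $x\in S$, a copy $\hat x$ of $y$, marked $c_0$ or $c_1$ by the colour of $x$.
- For each $x\in S$ and $i\le k$, a *relay* $r_{x,i}$. This is a copy of $y$, marked with $\mathit{rel}$ and the variables in $\mathrm{val}(x,i)$.
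- For each $i\le k$, a *timer*. This is a copy of $u_i$ marked $\mathit{tim}$. In the same copy of $B$, the world $v_i$ is marked $m$.
- For each $i\le k$, a *spare*. This is a copy of $u_i$ marked $m'$.

There are no other marks. The order at $(b,j)$ begins with $W_b\times\{j\}$, ordered as in $B$. Behind this we append:

- at $\hat x$, the worlds $\hat x'$ with $xRx'$, tied, and then $r_{x,0}\prec\dots\prec r_{x,k}$;
- at $r_{x,i}$, timer $i$;
- at timer $i$, spare $i$.

If $\mathfrak K=\mathfrak U$, every order ends with all remaining worlds, tied.

*Each $(b,j)$ has the history of $b$.* To see this, note three properties of the order at $(b,j)$:

- its restriction to copy $j$ is a copy of $\preceq_b$;
- every entertainable $(b',j')$ has $b'\in W_b$;
- every such world has $(b',j)\preceq(b',j')$.

Even without totality, these imply that the minimal entertainable copies of members of a set project onto its minimal members in $W_b$. By induction, projection preserves static formulas in the variables of $\Gamma$. All copies of a world therefore receive the same score as that world does in $B$, and the three properties survive the action. Induction on time proves the claim.

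We now apply Fact 1. At timer $i$, the closest $(m\vee m')$-world is its own copy of $v_i$ at times $t\le d_i$, and its spare afterwards.

At $r_{x,i}$, the closest $\mathit{tim}$-world is always timer $i$. If $u_i=y$, this follows from Fact 1. Otherwise it is the only entertainable $\mathit{tim}$-world, and the action discards nothing. So $\mathit{run}$ holds at $r_{x,i}$ exactly at times $t\le d_i$.

Let $\iota(t)$ be the least $i$ with $t\le d_i$. By Fact 1, the closest $(\mathit{rel}\wedge\mathit{run})$-world from $\hat x$ at time $t$ is $r_{x,\iota(t)}$. Likewise, the closest worlds of the other colour are always the $\hat x'$ with $xRx'$. The map $\iota$ is non-decreasing and onto $\{0,\dots,k\}$. Hence, by induction, $\chi^\#$ holds at $\hat x$ at time $t$ iff $\chi$ holds at $x$ at time $\iota(t)$. All $c$-worlds have the history of $y$, so they satisfy $g$.

(2), (3) Given a conditional model, let $R(w)$ be the set over which $\boxdot$ quantifies at $w$ at time $0$. Let $\mathrm{val}(w,t)$ contain those $p$ for which $p^\#$ holds at $w$ at time $t$.

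If $w\models g$, then by induction on time the $c$-worlds of $W_w$ remain entertainable and agree with $w$. They therefore keep their order, and $\boxdot$ ranges over $R(w)$ at every time. Consequently a timed formula $\chi$ of depth $n$ and its translation $\chi^\#$ have the same values at $w$, provided $g$ holds at every world fewer than $n$ $R$-steps away. This gives (3). Restricting to the $c$-worlds gives (2). ∎

### A.4 The lower bounds

Let $\Sigma$ be a finite alphabet, with a variable $P_a$ for each letter. Suppose that at a node exactly one $P_a$ holds at each time, and that the letter is eventually constant. The maximal intervals of constant letter are the node's *blocks*, and their letters form its *word*.

**Lemma 6.** From a prenex first-order sentence $\sigma$ about finite $\Sigma$-words, with $n$ quantifiers, one can compute in polynomial time a timed formula $\bar\sigma$ of $\blacksquare$-depth $n$ with these properties.

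1. A node satisfying $\bar\sigma$ has a word, and this word satisfies $\sigma$.
2. Let $a_0\dots a_k$ satisfy $\sigma$ and have no equal adjacent letters. Then there is a tree of height $n$, with valuation constant from time $k$, whose root satisfies $\bar\sigma$ and has letter $a_{\min(t,k)}$ at time $t$. Its leaves may be given any successors.

*Proof.* Let the variables of $\sigma$ be $z_1,\dots,z_n$, in order of quantification, with equality expressed by $<$. Take new variables $h_1,\dots,h_n$, and put
$$h_i<h_j\ :=\ \bigvee_a F\big(h_i\wedge P_a\wedge F(\neg P_a\wedge Fh_j)\big).$$
This says that $h_i$ occurs in an earlier block than some occurrence of $h_j$. Let $\bar\sigma$ be the conjunction of the following, for $1\le i\le n$:

- $G(\text{exactly one }P_a)\wedge\bigvee_a FG\,P_a$;
- $\blacksquare^{i-1}G\big(\blacklozenge h_i\wedge\bigwedge_q((q\to\blacksquare q)\wedge(\neg q\to\blacksquare\neg q))\big)$, where $q$ ranges over the $P_a$ and $h_1,\dots,h_{i-1}$;
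- $\blacksquare^i(Fh_i\wedge\neg(h_i<h_i))$;
- $\sigma$, with $\forall z_i$ replaced by $\blacksquare$, $\exists z_i$ by $\blacklozenge$, $z_i<z_j$ by $h_i<h_j$, and $a(z_i)$ by $F(h_i\wedge P_a)$.

Along a path from the node, step $i$ preserves the letters and the earlier markers, and $h_i$ selects a single block. Every block is selected by some successor. So the modalities act as quantifiers over blocks, which proves (1).

For (2), take the tree of sequences $(j_1,\dots,j_i)$ of positions, with $i\le n$. Give every node the stated letters. For $l\le i$, make $h_l$ true at time $t$ iff $\min(t,k)=j_l$. ∎

*Proof of Theorem 1(2).* First-order satisfiability over finite words is TOWER-hard [15, 16]. Pairing each letter with a bit which $\sigma$ ignores, we may assume that a satisfiable $\sigma$ has a model without equal adjacent letters. Loops at the leaves make the tree of Lemma 6 tame. By Lemmas 5 and 6, with $\psi=\top$, the sentence $\sigma$ is satisfiable iff
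$$\bar\sigma^\#\wedge\bigwedge_{i<n}\boxdot^i g$$
is satisfiable over $\mathfrak K$. This reduction takes at most exponential time, and TOWER is closed under complement.

Next take a deterministic Turing machine with a one-way tape and empty input. Normalise it so that a halting configuration is its own successor and a non-halting run uses unbounded space. Let $\Delta$ be its alphabet of configuration symbols, and put $\Sigma=\Delta\times\Delta\times\{0,1\}$.

Let $\sigma$, with $n$ quantifiers, say that the first track is a configuration, the second is its successor on the same cells, and the third alternates. With a new variable $\ell$, let $\psi$ be
$$\ell\to\Big(\bar\sigma\wedge\blacklozenge^{n+1}\ell\wedge G\bigwedge_{a,b,\epsilon}\big(P_{(a,b,\epsilon)}\to\blacksquare^{n+1}\bigvee_{b'}P_{(b,b',\epsilon)}\big)\Big).$$
Let $\varphi$ say that $\ell$ holds, and that the first track starts with the initial head symbol and contains only that symbol and blanks.

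Suppose $\psi$ holds everywhere in a timed model and $\varphi$ somewhere. We obtain an infinite sequence of $\ell$-nodes carrying the successive configurations of the run. The third track gives them all the same blocks. So the run uses bounded space, and the machine halts.

Conversely, a halting run gives finitely many words of one length. Take their trees from Lemma 6, with $\ell$ true only at the roots. Relate the leaves of each tree to the next root, and those of the last tree to its own root. This is a tame model with $\psi$ true everywhere and $\varphi$ at the first root.

By Lemma 5, the machine fails to halt iff $\neg(c\wedge\varphi^\#)$ is a global consequence of $c\to(g\wedge\psi^\#)$. So global consequence is not recursively enumerable. Over $\mathfrak U$, a formula $\beta$ is a global consequence of $\alpha$ iff $\Box\alpha\to\beta$ is valid. ∎

### A.5 Small clauses

*Proof of Theorem 2.* Section 4 gives the aperiodic clauses. Suppose that $\Gamma$ consists of flat counterfactuals, and that either $|\Gamma|\le1$, or $|\Gamma|=2$ and $X=\mathrm{NC}$. We show that the first action changes the truth value of no member of $\Gamma$. It follows that $M_1=M_2$.

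Fix $w$ and $\gamma=\alpha\rightsquigarrow\beta$ in $\Gamma$. We may assume that $w$ entertains an $\alpha$-world. Choose a closest one, $u$, which falsifies $\beta$ if $\gamma$ is false at $w$. Call an entertainable $\alpha$-world a *rival* if it differs from $u$ on $\beta$. At any $\alpha$-world, $\gamma$ has the value of $\beta$. So $u$ matches $w$ on $\gamma$, and the rivals do not.

If $|\Gamma|=1$, every rival is discarded or placed strictly behind $u$, and $\gamma$ keeps its value. If $|\Gamma|=2$, then $u$ scores at least 1 and each rival at most 1. When $\gamma$ is true at $w$, the world $u$ was strictly closer than every rival and remains so. When $\gamma$ is false, $u$ remains at least as close as every rival, so the minimal $\alpha$-worlds cannot all be rivals. Again $\gamma$ keeps its value. ∎

### A.6 Tilings

*Proof of Theorem 3.* Let $T$ be a finite set of tiles, with relations $H,V\subseteq T^2$. A *tiling* $\tau$ of a subset of $\mathbb N^2$ must have $(\tau(t,i),\tau(t+1,i))\in H$ and $(\tau(t,i),\tau(t,i+1))\in V$ wherever defined. It is undecidable whether $\mathbb N^2$ can be tiled [2]. By König's lemma, it can be tiled iff every triangle $t+i\le n$ can.

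Choose satisfiable, pairwise exclusive Boolean formulas $s,s',c_0,c_1$, and $f_a$ for $a\in T$. Worlds satisfying $c:=c_0\vee c_1$ are *cells*, and those satisfying $f:=\bigvee_a f_a$ are *fuses*. Let $\mathit{live}$ be $\Diamond s$ for CP, and $\Diamond s\wedge\Diamond s'\wedge((s\vee s')\rightsquigarrow s)$ otherwise. With $(x,x')$ ranging over $(c_0,c_1)$, $(c_1,c_0)$ and $(f,c_0)$, put
$$\begin{aligned}
N\varphi&:=\mathit{live}\wedge\bigvee_{(x,x')}\big(x\wedge((s\vee x')\rightsquigarrow x')\wedge\Box(x'\to\varphi)\big),\\
\mathit{now}_a&:=\Diamond f\wedge(f\rightsquigarrow f_a),\\
\mathit{next}_a&:=\Diamond(f\wedge N\top)\wedge((f\wedge N\top)\rightsquigarrow f_a),\\
\gamma&:=s\vee(f\wedge N\top)\vee\Big(c\wedge\bigvee_{(a,b)\in H,\ (a,a')\in V}(\mathit{now}_a\wedge\mathit{next}_b\wedge N\,\mathit{now}_{a'})\Big).
\end{aligned}$$

Let $\Gamma=\{\gamma\}$. The formula $\gamma$ is always true at $s$-worlds and always false at $s'$-worlds. Elsewhere it implies $\mathit{live}$, and a world which falsifies $\gamma$ falsifies $\mathit{live}$ at the next time. So once $\gamma$ is false it stays false. The *life* of a world is the first time at which $\gamma$ fails there, or $\infty$ if there is none.

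**Claim 1.** If a cell $w$ has life greater than $n$, then the triangle $t+i\le n$ has a tiling $\tau$ such that $\mathit{now}_{\tau(t,0)}$ holds at $w$ at time $t$.

At each time $t\le n$, exactly one $\mathit{now}_a$ holds at $w$. The fuses agreeing with $w$ at that time are those satisfying $N\top$. So $\mathit{next}_b$ at time $t$ gives $\mathit{now}_b$ at time $t+1$, and row $0$ respects $H$.

If $n>0$, let $x'$ be the colour opposite to that of $w$, and let $w'$ be a closest $(s\vee x')$-world from $w$ at time $n$. It is a cell. It agreed with $w$ at all earlier times, since otherwise Fact 1 would discard it or place an $s$-world ahead of it. So its life exceeds $n-1$, and induction supplies the remaining rows. As $w'$ was entertainable throughout, the conjunct $N\,\mathit{now}_{a'}$ ensures that rows $0$ and $1$ respect $V$.

**Claim 2.** If $\tau$ tiles $\mathbb N^2$, then there are fuses of every finite life with every label $f_a$. There is also a cell of infinite life which satisfies $\mathit{now}_{\tau(t,0)}$ at each time $t$.

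A fuse entertaining only itself has life $0$. Let $n\le\infty$, and suppose we have fuses of every finite life $t\le n$. Take new cells $w_0,w_1,\dots$, coloured alternately from $c_0$. Give $w_i$ the order
$$w_i\prec w_{i+1}\prec\text{an $s$-world}\prec\text{an $s'$-world}\prec F_{i,0}\prec F_{i,1}\prec\cdots ,$$
where $F_{i,t}$, for finite $t\le n$, is a fuse with life $t$ and label $f_{\tau(t,i)}$.

By Fact 1 and induction on $t<n$, the closest fuse from $w_i$ at time $t$ is $F_{i,t}$, the closest fuse satisfying $N\top$ is $F_{i,t+1}$, and every $w_i$ satisfies $\gamma$. If $n$ is finite, no $\mathit{next}_b$ holds at time $n$. So the cells have life $n$.

For finite $n$, take a new fuse whose order lists itself, $w_0$, an $s$-world and an $s'$-world. It has life $n+1$. Induction gives all the fuses, and the case $n=\infty$ gives the cell.

If some triangle has no tiling, Claim 1 bounds the lives of all cells by some $n$. A fuse of life greater than $n+1$ would entertain a cell of life greater than $n$, by the argument used for $w'$. So there are finitely many histories, and $\Gamma$ is periodic by Lemma 2. Otherwise Claim 2 gives infinitely many histories. Hence periodicity is undecidable.

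For the first assertion, fix a machine with an undecidable halting problem, normalised as in A.4. Let its tape begin with an end marker which the head never visits, and add a *wall* symbol. Neither symbol ever changes. The tiles are the triples of configuration symbols in which no head is next to a wall. The relation $H$ says that consecutive triples overlap. The relation $V$ says that the middle symbol of the second tile results from the first tile by the machine's local rule.

Given an input, write a formula asserting $c\wedge[*]\gamma$ and the following about the middle symbols of the $\mathit{now}$-tiles:

- they begin with the initial configuration;
- they are blanks or walls thereafter;
- one of them is a wall.

This is expressible using $[*]$ and Lemma 1. If the machine halts, place the walls far enough beyond the reach of its head and apply Claim 2. Conversely, if the formula is satisfiable, Claim 1 tiles arbitrarily large triangles over one and the same row $0$. These follow the computation, so the head never reaches the first wall, and the machine halts. The non-halting inputs thus reduce to validity for this fixed clause. ∎

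### A.7 A decidable aperiodic clause

*Proof of Theorem 4.* Let $\gamma=\Diamond a\wedge\Diamond\neg a$. Under CP, every history has the form $1^n0^\omega$ or $1^\omega$. All of these occur, with any valuation at the world concerned: take a finite or infinite chain on which $a$ alternates, each world entertaining itself and the next. So Theorem 1 gives hardness.

Fix a formula $\chi$. Let $\Phi_j$ consist of $a$, $\gamma$, and the subformulas of $\chi$ of $\rightsquigarrow$-depth at most $j$. The *$j$-trace* of a world lists the members of $\Phi_j$ true there at each time. We construct Büchi automata for the sets $T_j$ of all $j$-traces. The first paragraph provides one for $T_0$.

Suppose we have an automaton for $T_j$, with letters attached to its states. Let $\alpha$ be a candidate $(j+1)$-trace. A *node* is a triple $(t,q,\epsilon)$ of a time, a state and a bit. A *run* is the sequence of nodes given by an accepting computation, where $\epsilon=1$ iff its letters matched $\alpha$ on $\gamma$ at all earlier times.

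Then $\alpha\in T_{j+1}$ iff there is a family of runs, each with an ordinal rank, relative to which $\alpha$ obeys the truth conditions. This means that variables are constant, and that Boolean connectives and $[*]$ are evaluated along $\alpha$. Counterfactuals and $\gamma$ are evaluated at time $t$ on the order which has $\alpha(t)$ first, followed by the current letters of the runs with $\epsilon=1$, by rank.

For necessity, use the traces of the worlds in $W_w\setminus\{w\}$. For sufficiency, realise the runs in disjoint models and add a root entertaining them in order of rank. By induction on time, $\alpha$ gives the root's values of $\gamma$, and $\epsilon$ records which worlds survive. Induction on formulas does the rest.

Given a family, let $Z$ be the set of nodes used, and let $\rho(\nu)$ be the least rank of a run through $\nu$. The truth conditions depend only on $\alpha$, $Z$, and the comparisons of $\rho$ between simultaneous nodes. A pair $(Z,\rho)$ comes from a family iff the following holds.

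> (‡) Through each $\nu\in Z$ there is a run within $Z$ along which $\rho$ is non-decreasing up to $\nu$ and non-increasing afterwards.

If (‡) holds, give the run for $\nu$ the rank $\rho(\nu)$. Conversely, follow a run of least rank forwards from $\nu$. Whenever $\rho$ drops, switch to a run of least rank through the current node. Since $\rho$ is ordinal-valued, there are finitely many switches, so the result is accepting. Do the same backwards.

It therefore suffices to guess $Z$ and the outcome ($<$, $=$ or $>$) of comparing each pair of its nodes whose times differ by at most one. Write $\nu\rhd\nu'$ if some walk from $\nu$ to $\nu'$ uses only the comparisons $=$ and $>$, with at least one $>$. The guess is realised by an ordinal-valued $\rho$ iff there is no infinite $\rhd$-chain. For sufficiency, take the rank function of $\rhd$.

There is no such chain iff no non-empty set of nodes has each member $\rhd$-above a member. This condition, (‡), and the truth conditions are expressible in monadic second-order logic over $(\mathbb N,<)$, with a number of quantifier alternations independent of the automaton and of $\chi$. By Büchi's theorem [3], such a formula can be converted into an equivalent automaton, and bounded alternation makes the conversion elementary. This gives an automaton for $T_{j+1}$.

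After at most $|\chi|$ rounds we can test whether some trace has $\chi$ in its first letter. The total time is bounded by a tower of exponentials of height $O(|\chi|)$. ∎
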